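# The Bit–Upload Tradeoff in Distributed Learning: A Triple-Logarithmic Law for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The lazily aggregated quantized gradient method (LAQ) reaches accuracy $\varepsilon$ on strongly convex problems with $O(\log(1/\varepsilon))$ bits and as many uploads. This paper determines how far the two counts can be reduced together, for $M$ workers in a fixed dimension $p$. For regularized logistic regression, a budget of $r(M-1)+1$ uploads requires $\Theta\big((\log(1/\varepsilon))^{1/(1-(p/(p+1))^r)}\big)$ bits, for every fixed $r$. With $O(\log(1/\varepsilon))$ bits, the optimal number of uploads is
$$(1+o(1))\,\frac{M-1}{\ln(1+1/p)}\,\ln\ln\ln(1/\varepsilon).$$
We also obtain the exact exponents for every finite order of smoothness. Under LAQ's own assumption of Lipschitz gradients, no deterministic protocol with its order of bits and iterations improves its order of uploads. The lower bounds allow arbitrary messages, arbitrary skipping rules and a free downlink.

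## 1 Introduction

When training data are spread over many devices, the uplink to the server is often the scarce resource. The learning task is
$$\min_{\theta\in\mathbb R^p} f(\theta):=\sum_{m=1}^M f_m(\theta), \tag{1}$$
where $M\ge2$, only worker $m$ knows $f_m$, and $f$ is strongly convex with minimizer $\theta^*$. The uplink has two costs: the number of *bits*, and the number of *uploads*, each being one message from one worker.

Sun, Chen, Giannakis and Yang [1] asked whether both can be saved at once. Their method runs
$$\textbf{LAQ iteration}\qquad \theta^{k+1}=\theta^k-\alpha\sum_{m}Q_m(\hat\theta_m^k),$$
where $Q_m(\hat\theta^k_m)$ is the last quantized gradient sent by worker $m$. A worker stays silent while its gradient has changed little. With a fine enough quantizer the method converges linearly, so accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ iterations, uploads and bits. That order of bits is necessary. We ask how many of the uploads are necessary, and how many bits it costs to remove more.

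### 1.1 Prior art

**Bits.** Tsitsiklis and Luo [2] proved an $\Omega(p\log(1/\varepsilon))$ bound for two parties. Alistarh and Korhonen [3] extended it to many parties and randomized protocols. Quantized gradient descent matches its dependence on $\varepsilon$ [2–4]. These bounds use quadratic losses, which need only one upload per worker, so they show no conflict between bits and uploads.

**Uploads.** Lazy aggregation originates in [5]; see [6] for a later analysis. Newton-type methods have also been combined with compression [7, 8]. The round lower bounds of [9] restrict the form of the iterates. The $\log\log(1/\varepsilon)$ lower bound for second-order methods [10] counts oracle calls, and does not apply to workers that can encode anything about their losses.

**Both together.** The closest work is by Assadi, Karpov and Zhang [11]. For linear programs with $n$ constraints in fixed dimension, they show that $r$ rounds need $\Omega(n^{1/(2r)})$ bits, while $O(r)$ rounds suffice with $\tilde O(n^{1/r})$ bits. Our bound for Lipschitz gradients has a similar shape. Like theirs, our lower bounds descend from pointer chasing and round elimination [12, 13]. That method hides independent subproblems in disjoint regions. It does not apply directly to a logistic loss, which is analytic and hence determined by its values on any open set.

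**Polynomial summaries.** Huggins, Adams and Broderick [14] summarize a logistic loss by one global polynomial. Our upper bound applies this idea repeatedly on shrinking balls. The one-stage exponents below are the classical metric entropy exponents [15].

### 1.2 Our contributions

We determine the number of bits needed with $U$ uploads up to a factor $U^{O(1)}$, uniformly in $U$ and $\varepsilon$. The results are summarized below, where
$$\ell:=\ln(1/\varepsilon),\qquad \beta:=\frac p{p+1},\qquad r:=\Big\lfloor\frac{U-1}{M-1}\Big\rfloor .$$

| Local losses | Order of bits, $U$ fixed | Uploads with $O(\ell)$ bits |
|---|---|---|
| regularized logistic | $\ell^{1/(1-\beta^r)}$ | $\sim (M-1)\ln\ln\ell\,/\ln(1+1/p)$ |
| Lipschitz derivatives up to order $s\ge2$ | $\varepsilon^{-p/(s+s^2+\dots+s^r)}$ | $\sim (M-1)\ln\ell\,/\ln s$ |
| Lipschitz gradient | $\varepsilon^{-p/r}$ | $\Theta(\ell)$ |

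The bottom right entry is for deterministic protocols with $O(\ell)$ iterations. For randomized protocols we prove only $\Omega(\ell/\ln\ell)$ there. Every other entry holds for randomized protocols and is attained by a deterministic one.

Thus LAQ has the best dependence on $\varepsilon$ on the class for which it was analyzed. On logistic regression, whose multiclass version is the convex test problem of [1], even Newton's $\log\log(1/\varepsilon)$ uploads are exponentially more than necessary.

**Notation.** Norms are Euclidean unless marked. The letters $c,C$ denote positive constants that depend only on $p$, $M$ and the parameters of the loss class. They may change from line to line. Since $U\ge2$ in our tradeoff bounds, $U^C$ absorbs constant factors.

## 2 LAM: Lazily aggregated models

Our method, **L**azily **A**ggregated **M**odels (**LAM**), quantizes a local gradient on a whole ball, and lets one worker skip each stage. We consider two classes of losses. Let $\phi(t):=\ln(1+e^{-t})$.

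**Assumption 1 (class $\mathcal L$).** For a fixed $\lambda>0$,
$$f_m(\theta)=\frac1{N_m}\sum_{n=1}^{N_m}\phi(\langle x_{m,n},\theta\rangle)+\frac\lambda2\|\theta\|^2,\qquad \|x_{m,n}\|\le1 .$$
Labels are absorbed into the features, and $N_m$ is arbitrary. Here $\mu:=M\lambda$.

**Assumption 2 (class $\mathcal H_s$).** Fix an integer $s\ge1$ and constants $\mu>0$, $L\ge4\mu/M$. Each $f_m$ is convex, its partial derivatives of orders $1,\dots,s$ are $L$-Lipschitz, and $\|\nabla f_m(0)\|\le L$. The sum $f$ is $\mu$-strongly convex.

In both classes $\|\theta^*\|\le\rho_0$ for a known constant $\rho_0\ge1$.

### 2.1 Model-based quantization

Choose radii $\rho_0\ge\rho_1\ge\dots\ge\rho_r$. Stage $j$ starts from a ball $\mathcal B_{j-1}\ni\theta^*$ with center $\theta^{j-1}$ and radius $\rho_{j-1}$. A *model* is a continuous map $Q_m^j$ satisfying
$$\|Q_m^j(\theta)-\nabla f_m(\theta)\|\le\delta_j:=\frac{\mu\rho_j}{4M}\qquad\text{for all }\theta\in\mathcal B_{j-1}. \tag{2}$$

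### 2.2 Lazy aggregation and the LAM algorithm

A worker that has received all the other models can locate $\theta^*$ without uploading its own. It then attaches the new center to its next upload.

**Algorithm 1 (LAM).** Set $\theta^0=0$ and make worker 1 the leader. The server rebroadcasts every upload. For $j=1,\dots,r$:

1. Let $\sigma$ be the worker in $\{1,2\}$ that is not the leader.
2. The leader uploads $\theta^{j-1}$ together with its model. Workers $3,\dots,M$ upload their models.
3. Worker $\sigma$ minimizes $\|\nabla f_\sigma+\sum_{m\ne\sigma}Q_m^j\|$ over $\mathcal B_{j-1}$. It obtains $\theta^j$ by rounding a minimizer to the grid of spacing $\rho_j/\sqrt p$, and becomes the leader.

Finally, the leader uploads $\theta^r$.

**Lemma 1.** *LAM makes $r(M-1)+1$ uploads and satisfies $\|\theta^j-\theta^*\|\le\rho_j$. The models of stage $j$ and the point $\theta^j$ can be encoded with the following numbers of bits.*

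- *On $\mathcal L$, with $\rho_j=e^{-n_j}$ for $j\ge1$ and $1=n_0\le n_1\le\cdots$: at most $C\,n_j^{p+1}/n_{j-1}^p$.*
- *On $\mathcal H_s$: at most $C\big(\rho_{j-1}^{p}\rho_j^{-p/s}+\ln(2\rho_0/\rho_j)\big)$.*

## 3 Bit and upload analysis

A *protocol* runs in iterations, each with one time slot per worker. In its slot, a worker either stays silent or uploads a nonempty bit string. Its action is any measurable function of its entire input, shared randomness, and all earlier uploads with their slots. This subsumes a free downlink and unlimited local computation.

The *transcript* is the list of uploads with their slots. The server computes an output $\hat\theta$ from the transcript and the shared randomness. A protocol *succeeds* if $\|\hat\theta-\theta^*\|\le\varepsilon$ with probability at least $1/2$ on every instance.

Let $B^*(U,\varepsilon)$ be the least $B$ for which a successful protocol always uses at most $U$ uploads, $B$ bits and $2^B$ iterations. Some limit on iterations is needed, since otherwise the time of a one-bit upload could encode a whole model.

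The lower bounds use *layered* random losses
$$f_m=g+\sum_{j=0}^r u_j(\cdot\,;\xi_{m,j}),\qquad h_j:=\nabla u_j. \tag{3}$$
Here $g$ is fixed, the $h_j$ are continuous, and the vectors $\xi_{m,j}\sim P_j$ are independent. Let $F_j$ be the total loss with layers $j,\dots,r$ removed, and let $z_j$ be its minimizer, so that $z_{r+1}=\theta^*$. We require that, for every outcome,

- each $F_j$ is strongly convex with $\bar L$-Lipschitz gradient;
- each $z_j$ lies in a fixed cube $\Omega$, and $\|z_{j+1}-z_j\|\le R_j$.

Fix sizes $J_j$ and radii $\omega_j$ for $1\le j\le r+1$, with $J_{r+1}=1$. A *$j$-list* is a union of at most $J_j$ open balls of radius $\omega_j$. A *guess at $z\in\Omega$* for layer $j$ is an event
$$\big\{\xi:\ \|h_j(y_i;\xi)-v_i\|<\bar L\omega_{j+1}\ \text{ for some } i\big\}, \tag{4}$$
specified by at most $J_{j+1}$ pairs $(y_i,v_i)$ with $\|y_i-z\|<R_j+\omega_{j+1}$. A law $\nu$ *exposes* $z$ if some guess at $z$ has $\nu$-probability greater than
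$$\eta:=\frac1{8M(U+1)^3}.$$

**Lemma 2.** *Let $r\le U\le(r+1)(M-1)$. Consider a deterministic protocol with at most $U$ uploads and at most $\eta e^\Lambda$ complete or partial transcripts. Suppose that*

1. *for $0\le j\le r$, the law $P_j$ exposes no point;*
2. *for $1\le j\le r$, the points exposed by any law $\nu\le e^\Lambda P_j$ are covered by a $j$-list.*

*Then $\|\hat\theta-z_{r+1}\|<\omega_{r+1}$ with probability at most $1/4$.*

Informally, a worker can describe layer $j$ only on a small set. To aim that set at $z_j$, it must first hear about layer $j-1$ from all $M-1$ other workers.

For logistic regression, each layer approximates a random even polynomial on all of $\Omega$. Interpolation shows that predicting such a polynomial on any set of moderate volume takes many bits. This replaces the disjoint subproblems of pointer chasing.

**Theorem 1.** *Let $U\ge M$, $r=\lfloor (U-1)/(M-1)\rfloor$ and $\varepsilon\le c$. Then*
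$$U^{-C}\,\Psi\ \le\ B^*(U,\varepsilon)\ \le\ CU\,\Psi,\qquad
\Psi:=\begin{cases}\ell^{1/(1-\beta^r)}&\text{on }\mathcal L,\\ \ell+\varepsilon^{-p/(s+s^2+\dots+s^r)}&\text{on }\mathcal H_s.\end{cases}$$
*LAM attains the upper bound. The lower bound on $\mathcal L$ holds already for $N_m=\lceil\varepsilon^{-2}\rceil$.*

Additional uploads therefore improve the exponent only in batches of $M-1$. Because the constants do not depend on $U$, we can also let $U$ grow.

**Theorem 2.** *Fix a sufficiently large constant $a$. Let $U^*$ be the least upload budget of a successful protocol with at most $a\ell$ bits and $2^{a\ell}$ iterations. As $\varepsilon\to0$,*
$$U^*=(1+o(1))\frac{(M-1)\ln\ln\ell}{\ln(1+1/p)}\ \text{ on }\mathcal L,\qquad U^*=(1+o(1))\frac{(M-1)\ln\ell}{\ln s}\ \text{ on }\mathcal H_s,\ s\ge2 .$$
*On $\mathcal H_1$, we have $c\ell/\ln\ell\le U^*\le C\ell$. All upper bounds are attained deterministically with at most one iteration per upload.*

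For deterministic protocols that keep the linear rate, the gap on $\mathcal H_1$ closes.

**Proposition 1.** *A successful deterministic protocol on $\mathcal H_1$ with at most $K$ iterations, $U\ge1$ uploads and $B$ bits satisfies*
$$\ell\le CU\ln\Big(2+\frac{K+B}{U}\Big).$$
*In particular, $K+B=O(\ell)$ forces $U=\Omega(\ell)$.*

## 4 Examples and conclusions

The next table evaluates the optimal order of bits for small upload budgets.

| Class | $M$ uploads | $2M-1$ uploads | $3M-2$ uploads |
|---|---|---|---|
| $\mathcal L$, $p=1$ | $\ell^2$ | $\ell^{4/3}$ | $\ell^{8/7}$ |
| $\mathcal L$, $p=2$ | $\ell^3$ | $\ell^{9/5}$ | $\ell^{27/19}$ |
| $\mathcal H_2$ | $\varepsilon^{-p/2}$ | $\varepsilon^{-p/6}$ | $\varepsilon^{-p/14}$ |
| $\mathcal H_1$ | $\varepsilon^{-p}$ | $\varepsilon^{-p/2}$ | $\varepsilon^{-p/3}$ |

On none of these classes can one protocol minimize the orders of both bits and uploads. At the optimal order of bits, the upload count has one, two or three logarithms, according to the regularity of the losses.

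These results concern high accuracy in fixed dimension. The constants can be exponential in $p$ or worse, and local computation is not charged, so LAM is not proposed for large models. The joint dependence on $p$ and the condition number is not addressed here.

---

# Supplementary materials

## A Proof of Lemma 1

Suppose $\theta^*\in\mathcal B_{j-1}$. By (2), the objective in step 3 is at most $M\delta_j$ at $\theta^*$. Its minimizer $y$ thus has $\|\nabla f(y)\|\le2M\delta_j$. Strong convexity gives $\|y-\theta^*\|\le\rho_j/2$, and rounding adds at most $\rho_j/2$. All balls lie within distance $3\rho_0$ of the origin, so $\theta^j$ costs $C\ln(2\rho_0/\rho_j)$ bits.

**Class $\mathcal L$.** On the strip $|\operatorname{Im}t|\le\pi/2$ we have $|\phi'(t)|=|1+e^t|^{-1}\le1$. Cauchy's estimate gives
$$|\phi^{(k+1)}(t)|\le k!\qquad(t\in\mathbb R,\ k\ge0). \tag{5}$$
The regularizer is public. On a ball of radius $e^{-n_{j-1}}$, expand the rest of $\nabla f_m$ to degree $d-1$. By (5), the error is at most $e^{-dn_{j-1}}$, which is at most $\delta_j/2$ for some $d\le Cn_j/n_{j-1}$.

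There are at most $pd^p$ coefficients, each bounded by $p^d$. Rounding one to accuracy $\delta_j/(2pd^p)$ costs $Cn_j$ bits. This proves the bound for $j\ge2$. For $j=1$, first cover $\mathcal B_0$ by $C$ balls of radius $1/e$.

**Class $\mathcal H_s$.** We use the following theorem of Kolmogorov and Tikhomirov [15]. A family of functions on $[-1,1]^p$ whose derivatives of orders $0,\dots,s-1$ are uniformly bounded and uniformly Lipschitz has a sup-norm $\delta$-net of log-cardinality $O(1+\delta^{-p/s})$.

Expand each component of $\nabla f_m$ at $\theta^{j-1}$ to degree $s-1$. The coefficients cost $C\ln(2\rho_0/\rho_j)$ bits. Divide the remainder by $\rho_{j-1}^s$ and view it as a function of $(\theta-\theta^{j-1})/\rho_{j-1}$. It then belongs to a fixed family of the above kind. Encode it with $\delta=\delta_j\rho_{j-1}^{-s}/(2p)$. ∎

## B Proof of Lemma 2

Let $X_m=(\xi_{m,0},\dots,\xi_{m,r})$, and let $\Pi_t$ consist of the first $t$ uploads with their slots. The event $\Pi_t=\pi$ is a product event $\bigcap_m\{X_m\in\mathcal X_m(\pi)\}$. Here $\mathcal X_m(\pi)$ contains the inputs on which worker $m$ uploads and keeps silent as $\pi$ prescribes, up to the slot of the last upload of $\pi$.

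**1) Posteriors.** Condition on $\Pi_t=\pi$, on the other workers' inputs, and on $\xi_{m,<j}$. By the product structure, the law $\nu_{m,j}(\pi)$ of $\xi_{m,j}$ depends only on $\pi$ and $\xi_{m,<j}$. It satisfies
$$\nu_{m,j}(\pi)\le \frac{P_j}{\Pr(X_m\in\mathcal X_m(\pi)\mid\xi_{m,<j})}.$$
Let $\mathsf{Bad}$ be the event that this denominator is below $e^{-\Lambda}$ for some $m,j$ and some $\pi$ that occurs. Each triple $(m,j,\pi)$ contributes probability at most $e^{-\Lambda}$. Hence $\Pr(\mathsf{Bad})\le M(r+1)\eta\le1/8$.

For $1\le j\le r$, let $Z_{m,j}(\pi)$ be the $j$-list covering the points exposed by $\nu_{m,j}(\pi)$. If the denominator is below $e^{-\Lambda}$, let it be empty.

In both applications, this list is determined by which cells of a fixed finite grid contain an exposed point. The inequalities defining a guess are strict, so countably many guesses suffice to decide this. The lists are therefore measurable.

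**2) Early events.** Put $E_0=\emptyset$. For $1\le j\le r$, let $E_j$ be the event that some upload $t\le j(M-1)$, made by a worker $m$, satisfies $z_j\in Z_{m,j}(\Pi_t)$. Let $E_{r+1}$ be the event $\|\hat\theta-z_{r+1}\|<\omega_{r+1}$. We claim that
$$\Pr\big(E_{j+1}\setminus(E_j\cup\mathsf{Bad})\big)\le M(U+1)^2\eta\qquad(0\le j\le r). \tag{6}$$
Summing (6) over $j$ and adding $\Pr(\mathsf{Bad})$ proves the lemma.

**3) A silent worker.** Let $j<r$, and let upload $t$ by worker $m$ witness $E_{j+1}$. Worker $m$ and the authors of the uploads numbered in $(j(M-1),t]$ are at most $M-1$ workers in total. Choose a different worker $\sigma$. Let $t'\le j(M-1)$ be its last upload before $t$, with $t'=0$ if there is none.

For $j=r$, at most $M-1$ uploads have numbers above $r(M-1)$. Choose $\sigma$ whose last upload in the whole run is $t'\le r(M-1)$, again allowing $t'=0$.

Outside $E_j\cup\mathsf{Bad}$, we have
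$$\nu_{\sigma,j}(\Pi_{t'})\text{ does not expose }z_j. \tag{7}$$
For $t'=0$ this is hypothesis 1. For $t'\ge1$ it follows from the definition of $E_j$.

**4) A muted run.** Now fix $(\sigma,t',t)$. Continue the protocol from $\Pi_{t'}$ with worker $\sigma$ forced to stay silent. For $j<r$, let $S$ be the list $Z_{m,j+1}$ of the author $m$ of upload $t$ in this run. For $j=r$, let $S$ be the ball of radius $\omega_{r+1}$ around its output. Put $S=\emptyset$ if this is undefined.

The $(j+1)$-list $S$ depends only on $\Pi_{t'}$ and $(X_m)_{m\ne\sigma}$. For the triple found in step 3, the muted run agrees with the real one up to the relevant time, so $z_{j+1}\in S$. It remains to show that, for a fixed triple, (7) and $z_{j+1}\in S$ hold together with probability at most $\eta$.

Condition on $\Pi_{t'}$, $(X_m)_{m\ne\sigma}$ and $\xi_{\sigma,<j}$. This fixes $S$, $z_j$, the truth of (7), and the field
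$$G:=\nabla F_{j+1}-h_j(\cdot\,;\xi_{\sigma,j}).$$
The vector $\xi_{\sigma,j}$ has law $\nu_{\sigma,j}(\Pi_{t'})$. If $z_{j+1}$ lies in the ball of $S$ centered at $y_i$, then
$$\|y_i-z_j\|<R_j+\omega_{j+1},\qquad \|h_j(y_i;\xi_{\sigma,j})+G(y_i)\|=\|\nabla F_{j+1}(y_i)\|<\bar L\omega_{j+1}.$$
So $\{z_{j+1}\in S\}$ is contained in a guess at $z_j$, which under (7) has probability at most $\eta$. There are at most $M(U+1)^2$ triples, and (6) follows. ∎

## C Proof of Theorem 1

### C.1 Upper bounds

On $\mathcal L$, take $n_j=V^{1-\beta^j}$ with $V=\ell^{1/(1-\beta^r)}$. Then $n_r=\ell$ and $n_j^{p+1}/n_{j-1}^p=V$.

On $\mathcal H_s$, take $\rho_j=\rho_0A^{-(s+\dots+s^j)}$, with $A$ chosen so that $\rho_r=\varepsilon$. Then $\rho_{j-1}\rho_j^{-1/s}\le CA$.

In both cases Lemma 1 bounds each stage by $C\Psi$ bits.

### C.2 Preparation for the lower bounds

Consider a successful protocol with budgets $U$ and $B\ge1$. Under any input distribution, some fixing of its randomness succeeds with probability at least $1/2$. There are at most $(1+M2^{2B+1})^U$ complete or partial transcripts. We can therefore choose $\Lambda\ge1$ in Lemma 2 so that
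$$W:=\Lambda/\eta\le U^CB. \tag{8}$$

Each class contains instances whose minimizers fill a segment of length $c$. On $\mathcal L$, let every feature equal $te_1$ with $t\in[0,1]$. On $\mathcal H_s$, take $f_m=(\mu/M)\|\theta-te_1\|^2$. Choose uniformly among $c/\varepsilon$ instances with minimizers more than $2\varepsilon$ apart. Each transcript is correct for at most one of them, so
$$\ell\le C\Lambda\le CW. \tag{9}$$

We will use a standard change of measure.

**Lemma 3.** *Suppose events $G_1,\dots,G_T$ satisfy $P(\bigcap_{i\in I}G_i)\le q^{|I|}$ for every $I$, and $\nu\le e^\Lambda P$ is a probability law. Then, for every $a>0$,*
$$\min_i\nu(G_i)\le\frac{\Lambda/T+aq}{\ln(1+a)}.$$

*Proof.* Let $Y$ count the events that occur. By Jensen's inequality,
$$(1+a)^{\mathbb E_\nu Y}\le e^\Lambda\,\mathbb E_P\prod_i(1+a\mathbf 1_{G_i})\le e^\Lambda(1+aq)^T.$$
Take logarithms. ∎

### C.3 Lower bound on $\mathcal L$

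The first step is to build even monomials from logistic losses.

**Lemma 4.** *There are $C_0\ge1$ and $c_0\in(0,1/2]$, depending only on $p$, with the following property. Let $D\ge2$ be an integer and $\alpha$ a multi-index with $|\alpha|\le D$ even. Some signed measure $\tau_\alpha$ on the grid $p^{-1/2}\{0,1/D,\dots,1\}^p$ has total variation at most $e^{C_0D}$, and $\psi_\alpha(\theta):=\int\phi(\langle x,\theta\rangle)\,d\tau_\alpha(x)$ satisfies*
$$\|\nabla\psi_\alpha(\theta)-\nabla\theta^\alpha\|\le e^{-D}\qquad\text{for }\|\theta\|\le c_0 .$$

*Proof.* For $\alpha=0$ take $\tau_\alpha=0$. Otherwise, write $\phi(t)=\sum_k\phi_kt^k$ near zero. The identity
$$\phi(t)=\ln2-\frac t2+\sum_{i\ge1\text{ odd}}\ln\Big(1+\frac{t^2}{i^2\pi^2}\Big)$$
gives $|\phi_k|\ge2/(k\pi^k)$ for even $k\ge2$. Also $k|\phi_k|\le1$ by (5).

Weight each grid point by the coefficient of $x^\alpha$ in its tensor Lagrange polynomial. The $i$-th univariate Lagrange polynomial has absolute coefficient sum at most
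$$\frac{(2D\sqrt p)^D}{i!\,(D-i)!}\le(4e\sqrt p)^D,$$
so these weights have total variation at most $e^{CD}$. Interpolation reproduces polynomials of degree at most $D$. Hence the weights integrate $x^\alpha$ to one, and every other monomial of degree at most $D$ to zero.

Divide the weights by $\phi_{|\alpha|}\,|\alpha|!/\alpha!$ to obtain $\tau_\alpha$, with total variation at most $e^{C_0D}$. Then
$$\psi_\alpha(\theta)=\theta^\alpha+\sum_{k>D}\phi_k\int\langle x,\theta\rangle^k\,d\tau_\alpha(x).$$
For $\|\theta\|\le1/2$, the gradient of the tail has norm at most $2e^{C_0D}\|\theta\|^D$. Take $c_0=e^{-C_0-2}$. ∎

**1) The distribution.** Let $\bar x$ be a small positive constant multiple of $\mathbf 1=(1,\dots,1)$. The function
$$g_0(\theta):=\tfrac\lambda2\|\theta\|^2+\tfrac12\phi(\langle\bar x,\theta\rangle)$$
is minimized at $3\zeta\mathbf 1$ for some $\zeta>0$. Choose $\bar x$ so that $\|\bar x\|\le1$ and $5\zeta\sqrt p\le c_0$. Put $\Omega=[2\zeta,4\zeta]^p$.

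We will choose a large integer constant $C_2\ge4p$, and then a large integer constant $C_3\ge2$. Set $n_0=1/\eta$, $d_0=1$, and
$$d_j=\big\lceil(W/n_j)^{1/(p+1)}\big\rceil\ \ (j\ge1),\qquad D_j=C_2d_jn_j,\qquad n_{j+1}=C_3D_j. \tag{10}$$
Put $b_j=e^{-(C_0+2)D_j}$ and $\mathcal I_j=\{0,\dots,2d_j-1\}^p$. Then $|\mathcal I_j|\le e^{D_j}$, and $|2\alpha|\le D_j$ for $\alpha\in\mathcal I_j$.

Let $\tau^j_{2\alpha}$ and $\psi^j_{2\alpha}$ come from Lemma 4 with $D=D_j$. Let $P_j$ be uniform on the unit ball of $\mathbb R^{\mathcal I_j}$, and use (3) with
$$u_j(\theta;\xi)=b_j\sum_{\alpha\in\mathcal I_j}\xi_\alpha\psi^j_{2\alpha}(\theta),\qquad
g=g_0+\sum_{j=0}^rb_j\sum_{\alpha\in\mathcal I_j}\int\phi(\langle x,\cdot\rangle)\,d|\tau^j_{2\alpha}|(x).$$

The measures $|\tau^j_{2\alpha}|+\xi_\alpha\tau^j_{2\alpha}$ are nonnegative. Those with index $j$ contribute total weight at most $2e^{-D_j}$, and $\sum_j2e^{-D_j}\le4e^{-C_2}\le1/2$. Place the remaining weight at $x=0$, which only adds a constant. Each $f_m$ is then a regularized logistic loss for a finitely supported probability distribution of features. This stays true when layers are removed.

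We may thus take $\bar L=M(\lambda+1)$. Since $\|h_j\|\le e^{-D_j}$, strong convexity allows $R_j=e^{-D_j}/\lambda$. Similarly $\|z_j-3\zeta\mathbf 1\|\le4e^{-C_2}/\lambda$, so $z_j\in\Omega$ for large $C_2$.

For $1\le j\le r$, divide $\Omega$ into equal cubic cells of diameter $\omega_j\le e^{-D_j}$. Let $J_j$ be the largest integer whose product with the cell volume is at most $2pe^{-n_j}$. Put $\omega_{r+1}=e^{-n_{r+1}}$. Then
$$\omega_{j+1}\le e^{-D_j},\qquad J_{j+1}\omega_{j+1}^p\le Ce^{-n_{j+1}}\qquad(0\le j\le r). \tag{11}$$
In steps 2–4, fix $j$ and write $d,n,D,b$ for $d_j,n_j,D_j,b_j$.

**2) Interpolation on trees.** Put $w=e^{-n}/d$. A *tree* is a set of $d^p$ points, called leaves, formed as follows. Choose $d$ first coordinates, pairwise at least $w$ apart. For each of them choose $d$ second coordinates, pairwise at least $w$ apart, and continue through all $p$ coordinates. Coordinates chosen together are *siblings*.

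Every Borel subset of $[0,1]^p$ with volume above $2pdw=2pe^{-n}$ contains a tree. For $p=1$, choose points greedily, each excluding an interval of length $2w$. For $p>1$, the first coordinates whose sections have volume above $2(p-1)dw$ form a set of length above $2dw$. Choose $d$ of them greedily and use induction in each section.

For a leaf $z$ of a tree in $\Omega$, define
$$\Phi_z(\theta)=\prod_{k=1}^p\ \prod_{y\ne z_k\text{ sibling of }z_k}\frac{\theta_k^2-y^2}{z_k^2-y^2}.$$
It equals one at $z$ and zero at every other leaf. The polynomial
$$\Phi_z(\theta)^2\,\frac{\theta_i^2-z_i^2}{2z_i} \tag{12}$$
therefore has gradient $e_i$ at $z$ and gradient zero at the other leaves. It is a combination of the monomials $\theta^{2\alpha}$ with $\alpha\in\mathcal I_j$.

If $z_k$ has $l$ smaller siblings, then
$$\prod_y|z_k-y|\ge w^{d-1}\,l!\,(d-1-l)!\ge\Big(\frac{dw}{2e}\Big)^{d-1}.$$
Also $z_k+y\ge4\zeta$. So (12) has absolute coefficient sum at most $e^{Cdn}$.

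Let $H$ be the matrix that maps $\xi$ to the gradients of $\sum_\alpha\xi_\alpha\theta^{2\alpha}$ at all leaves. The polynomials (12) give a right inverse of norm at most $e^{C_1dn}$, where $C_1$ depends only on $p$ and $\zeta$. Thus $\|H^\top v\|\ge e^{-C_1dn}\|v\|$ for all $v$.

Now move each leaf by at most $(2+1/\lambda)e^{-D}$, and replace $\theta^{2\alpha}$ by $\psi^j_{2\alpha}$. For large $C_2$, the moved points have norm at most $c_0$. Each entry of $H$ changes by at most $Cd^2e^{-D}$, so $H$ changes by at most $Cd^{p+2}e^{-D}$ in operator norm. For large $C_2$, the new matrix $\tilde H$ satisfies
$$\|\tilde H^\top v\|\ge\tfrac12e^{-C_1dn}\|v\|\ge e^{-D}\|v\|. \tag{13}$$
This bound passes to any subset of the leaves. It also holds for any single point of $\Omega$, by taking $\Phi_z=1$.

**3) Guesses are jointly unlikely.** Let $k=|\mathcal I_j|$, and let $V_k$ be the volume of the unit ball in $\mathbb R^k$. The ball contains a double cone over the unit ball of $\mathbb R^{k-1}$, so $V_k\ge2V_{k-1}/k$. An orthogonal projection of $\xi\sim P_j$ onto $i$ dimensions thus has density at most $V_{k-i}/V_k\le k^i\le e^{iD}$.

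Attach to each leaf a guess whose points $y_i$ lie within $(2+1/\lambda)e^{-D}$ of it. Take a set $I$ of leaves, and select one pair $(y_i,v_i)$ from each of their guesses. By (13), the values of $h_j$ at the selected points have joint density at most $(e^{2D}/b)^{p|I|}$.

Sum over the at most $J_{j+1}^{|I|}$ selections. All guesses in $I$ occur with probability at most the $|I|$-th power of
$$J_{j+1}\big(2\bar L\omega_{j+1}e^{2D}/b\big)^p\le e^{-n_{j+1}+CD}\le e^{-2dn}=:q. \tag{14}$$
The first inequality uses (11), with $C$ independent of $C_3$. The second holds for large $C_3$.

**4) The hypotheses of Lemma 2.** Since $n\ge1/\eta$, we have $q\le\eta$. The single-point case of (14) gives hypothesis 1.

Let $j\ge1$ and $\nu\le e^\Lambda P_j$. Suppose more than $J_j$ cells contain exposed points. Their union has volume above $2pe^{-n}$, so it contains a tree. Each leaf is within $\omega_j$ of an exposed point, which has a guess of $\nu$-probability above $\eta$. Step 3 applies to these guesses because
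$$\omega_j+R_j+\omega_{j+1}\le(2+1/\lambda)e^{-D}.$$
By Lemma 3 with $T=d^p$ and $a=1/q$, one of them has $\nu$-probability at most
$$\frac{\Lambda/d^p+1}{2dn}=\frac{\eta W}{2d^{p+1}n}+\frac1{2dn}\le\eta,$$
where we used (10). This contradiction proves hypothesis 2.

**5) Finite data sets.** Suppose that $2\varepsilon<e^{-n_{r+1}}$. Then $D_r\le\ell$, and the $D_j$ grow geometrically, so each feature distribution has at most $C\ell^p$ atoms.

Let each worker round its weights down to multiples of $1/N_m$, where $N_m=\lceil\varepsilon^{-2}\rceil$, and move the excess to $x=0$. This produces an instance of $\mathcal L$. Its minimizer is within $C\ell^p\varepsilon^2\le\varepsilon$ of $z_{r+1}$.

Run on these data, the protocol comes within $2\varepsilon<\omega_{r+1}$ of $z_{r+1}$ with probability at least $1/2$. Since $U\le(r+1)(M-1)$, this contradicts Lemma 2. Hence
$$\ell\le n_{r+1}+1. \tag{15}$$

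**6) Solving the recursion.** Put $C_4=2C_2C_3$. If $j\ge1$ and $n_j\le W$, then (10) gives $n_{j+1}\le C_4W^{1-\beta}n_j^\beta$. By induction, whenever $n_1,\dots,n_j\le W$,
$$n_{j+1}\le C_4^{p+1}n_1W^{1-\beta^j}\le U^CW^{1-\beta^j}. \tag{16}$$
This includes $j=0$.

If $n_1,\dots,n_r\le W$, then (15) and (16) give $\ell\le U^CW^{1-\beta^r}$. Otherwise, take the first $j\in\{1,\dots,r\}$ with $n_j>W$. Then $W<n_j\le U^CW^{1-\beta^r}$, and (9) gives the same conclusion.

Finally, $1/(1-\beta^r)\le p+1$, so (8) yields $B\ge U^{-C}\ell^{1/(1-\beta^r)}$. ∎

### C.4 Lower bound on $\mathcal H_s$

The term $\ell$ follows from (8) and (9). For the other term, take $g=(\mu/M)\|\theta\|^2$ and $\Omega=[-1,1]^p$. Fix a smooth $\chi$ that equals one on $[-1,1]^p$ and vanishes outside $(-2,2)^p$. For a small constant $\gamma$ and a number $A\ge4\sqrt p$ chosen below, put
$$w_0=1,\qquad w_{j+1}=w_j^s/A,\qquad b_j=\gamma w_j^s/(r+1),$$
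$$u_j(\theta;\xi)=b_j\sum_{x\in w_j\mathbb Z^p\cap[-2,2]^p}\langle\xi_x,\theta-x\rangle\,\chi\Big(\frac{\theta-x}{w_j}\Big).$$
The $\xi_x$ are independent and uniform on $[-1,1]^p$.

At most $4^p$ terms are active at any point. Derivatives of $u_j$ of order $k\in\{1,\dots,s+1\}$ are therefore at most $Cb_jw_j^{1-k}\le C\gamma/(r+1)$. For small $\gamma$, the losses belong to $\mathcal H_s$ and have Hessian eigenvalues in $[\mu/M,3\mu/M]$, also when layers are removed. Moreover $z_j\in\Omega$, and we may take $\bar L=3\mu$ and $R_j=w_j/4$.

Set $T=\lceil2W\rceil$ and $\omega_{r+1}=2\varepsilon$. For $1\le j\le r$, set $J_j=3^pT$ and $\omega_j=\sqrt p\,w_j$. We claim that both hypotheses of Lemma 2 hold if
$$\omega_{j+1}\le w_j/4,\qquad q_j:=J_{j+1}(\bar L\omega_{j+1}/b_j)^p\le\eta/4\qquad(0\le j\le r). \tag{17}$$

Consider a guess at a point of the cell $x+[-w_j/2,w_j/2]^p$. By (17), all its points $y_i$ satisfy $\|y_i-x\|_\infty\le w_j$. At these points the term indexed by $x$ contributes exactly $b_j\xi_x$ to $h_j$. The other terms in the residue class of $x$ modulo $3w_j\mathbb Z^p$ contribute nothing.

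Condition on the coefficients outside one residue class. Guesses in distinct cells of this class are then independent, each with probability at most $q_j$. This gives hypothesis 1.

By Lemma 3 with $a=e-1$, among any $T$ such guesses one has $\nu$-probability at most $\Lambda/T+2q_j\le\eta$. So each of the $3^p$ classes has fewer than $T$ cells containing exposed points. This gives hypothesis 2.

Choose $A=C(r+1)(T/\eta)^{1/p}$ with $C$ large, so that (17) holds for $j<r$. It also holds for $j=r$ if $\varepsilon\le c\eta w_r^s/(r+1)$. Since the protocol succeeds, Lemma 2 forces
$$\varepsilon>U^{-C}w_r^s=U^{-C}A^{-(s+\dots+s^r)}.$$
By (8), $A^p\le U^CB$. Therefore $B\ge U^{-C}\varepsilon^{-p/(s+\dots+s^r)}$. ∎

## D Proof of Theorem 2

**1) Upper bounds.** On $\mathcal L$, put
$$r_1=\Big\lceil\frac{\ln\ln\ell}{\ln(1/\beta)}\Big\rceil,\qquad V=\ell/r_1,\qquad n_j=V^{1-\beta^j}\quad(j\le r_1).$$
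These stages cost $Cr_1V=C\ell$ bits. Since $\beta^{r_1}\le1/\ln\ell$, they reach $n_{r_1}\ge V/e$. Now double $n_j$ in each stage until it is at least $\ell$. This takes $O(\ln r_1)$ more stages. Their costs $Cn_j$ grow geometrically and sum to $C\ell$.

On $\mathcal H_s$ with $s\ge2$, use the radii of Section C.1 with $r=\lceil\ln\ell/\ln s\rceil$. Then $A\le C$. The terms $\ln(\rho_0/\rho_j)$ grow at least geometrically, so Lemma 1 gives $C\ell$ bits in total.

On $\mathcal H_1$, take $\rho_j=2^{-j}\rho_0$. The logarithmic term in Lemma 1 pays only for the center and the gradients at the center. Every worker uploads a model at least every second stage, so these quantities are already known to within $C\rho_j$. Encoding their innovations, as in [1], reduces each of the $C\ell$ stages to $C$ bits.

**2) Lower bounds.** Apply Theorem 1 with $U=\max\{U^*,M\}$ and $B=\lceil a\ell\rceil$.

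On $\mathcal L$, the inequality $1/(1-\beta^r)\ge1+\beta^r$ gives
$$\beta^r\ln\ell\le\ln(2a)+C\ln U.$$
Since $U\le C\ln\ln\ell$ by part 1, we get $r\ln(1/\beta)\ge(1-o(1))\ln\ln\ell$.

On $\mathcal H_s$, the bound $U\le C\ell$ gives $s+\dots+s^r\ge c\ell/\ln\ell$. The sum equals $r$ for $s=1$, and is at most $2s^r$ for $s\ge2$.

In each case, $U\ge r(M-1)+1$ completes the proof. ∎

## E Proof of Proposition 1

**1) Embedding a pointer problem.** Put $\gamma=1/(16M)$, and let $n$ be the largest integer with $\gamma^n\ge\varepsilon$. Take a ternary tree of depth $n$. Worker 1 owns the internal nodes of even depth, and worker 2 those of odd depth. The owner of $v$ holds a pointer $i_v\in\{0,1,2\}$ to a child.

Give the root position $0$. If $v$ has depth $j$ and position $y_v$, give its $i$-th child position $y_v+4i\gamma^{j+1}$. Let $\chi_v$ equal one within distance $\gamma^j$ of $y_v$, vanish beyond distance $2\gamma^j$, and be linear in between. Define
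$$h_m=M\sum_{v\text{ owned by }m}4i_v\gamma^{\operatorname{depth}(v)+1}\chi_v,\qquad \nabla f_m(\theta)=\frac{2\mu}M\big(\theta-h_m(\theta_1)e_1\big),$$
with $h_m=0$ for $m>2$.

The supports of siblings have disjoint interiors and lie in the plateau of their parent. Hence $h_m$ is $\frac12$-Lipschitz and bounded by one, and the losses belong to $\mathcal H_1$. Substitution shows that $\theta^*=y_ve_1$, where $v$ is the leaf reached by following the pointers. Leaf positions are at least $4\varepsilon$ apart, so the transcript must determine this leaf.

**2) The adversary's state.** The adversary keeps a current node and sets $S_1,S_2$ of pointer assignments on its subtree. Each assignment has a fixed extension to a full input. Every pair in $S_1\times S_2$ produces the transcript so far and a path through the current node.

Let $\Delta_m$ be minus the binary logarithm of the density of $S_m$. Initially $\Delta_1=\Delta_2=0$.

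To *descend* to child $i$, keep the owner's assignments with pointer $i$, and project both sets onto the child's subtree. The owner's new density is at least its *fiber density* among assignments with pointer $i$. The three fiber densities average to the old density. The other worker's set lies in the product of its three projections, so its three possible new values of $\Delta$ sum to at most the old value.

**3) Restoring density.** Suppose $\Delta_2\le3$. We show that $C\ln(2+\Delta_1)$ descents make both $\Delta_1,\Delta_2\le2$.

Let $\vartheta\ge1/16$ be half the initial density of $S_2$, and write its current density as $\vartheta+x$. At worker 1's nodes, choose the largest fiber; neither density decreases. At worker 2's nodes there are two cases.

- If two fibers have density at least $\vartheta+x/2$, choose one of them for which $\Delta_1$ falls by at least half. Then $x$ falls by at most half.
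- Otherwise, the largest fiber has density at least $\vartheta+2x$. Choose it. Then $x$ at least doubles, and $\Delta_1$ does not increase.

Since $x$ starts at $\vartheta$ and never exceeds one, steps of the second kind outnumber those of the first by at most four. After $C\ln(2+\Delta_1)$ descents, we have $\Delta_1\le1$, and $\Delta_2$ has grown by at most one. Exchange the roles of the workers. A constant number of further descents gives $\Delta_2\le1$ and $\Delta_1\le2$.

**4) Answering an upload.** Start with $\Delta_1,\Delta_2\le2$. Workers $m>2$ have fixed inputs, so the continuation in which workers 1 and 2 stay silent is determined. Find the first slot of this continuation by which more than half of one set would have uploaded. By symmetry, let this set be $S_1$.

Keep the elements of $S_2$ that stay silent until then; they form at least half of $S_2$. Classify the uploading elements of $S_1$ by the delay $d\ge1$ of their first upload, in slots, and by its string, of length $b\ge1$. The weights $1/(2d^24^b)$ sum to less than one over all delays and strings. Some class therefore contains at least that fraction of these elements. Keep this class.

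Now $\Delta_2\le3$ and $\Delta_1\le C(d+b)$. Step 3 restores both to at most two within $C\ln(1+d+b)$ descents.

**5) Counting.** If no such slot exists, keep the elements that stay silent, and the protocol ends with $\Delta_1,\Delta_2\le3$. Fewer than four levels can then remain. Otherwise, determining the leaf would fix two pointers of each worker, giving density at most $1/9<1/8$.

So the adversary either reaches a leaf or stops within four levels of one. In both cases,
$$n\le4+C\sum_t\ln(1+d_t+b_t).$$
The sum has at most $U$ terms, with $\sum_td_t\le MK$ and $\sum_tb_t\le B$. Concavity and $\ell\le C(n+1)$ give the claim. ∎

## References

[1] J. Sun, T. Chen, G. B. Giannakis and Z. Yang. Communication-efficient distributed learning via lazily aggregated quantized gradients. *NeurIPS*, 2019.

[2] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 3(3), 1987.

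[3] D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[4] S. Magnússon, H. Shokri-Ghadikolaei and N. Li. On maintaining linear convergence of distributed learning and optimization under limited communication. arXiv:1902.11163.

[5] T. Chen, G. B. Giannakis, T. Sun and W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

[6] P. Richtárik, I. Sokolov, I. Fatkhullin, E. Gasanov, Z. Li and E. Gorbunov. 3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation. arXiv:2202.00998.

[7] F. Alimisis, P. Davies and D. Alistarh. Communication-efficient distributed optimization with quantized preconditioners. *ICML*, 2021.

[8] R. Islamov, X. Qian and P. Richtárik. Distributed second order methods with fast rates and compressed communication. *ICML*, 2021.

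[9] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[10] Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 178, 2019.

[11] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.

[12] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

[13] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

[14] J. H. Huggins, R. P. Adams and T. Broderick. PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. arXiv:1709.09216.

[15] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2), 1959.
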